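\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend,linesnumbered,vlined,algosection]{algorithm2e}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\fma}{\operatorname{\texttt{fma}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\DontPrintSemicolon

\title{A short correctness proof for multiword matrix multiplication\\
over prime fields in floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berthomieu, Graillat, Lesnoff, and Mary compute $C=AB\bmod p$ in
floating-point arithmetic by splitting $A$ and $B$ into words in radices
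$\alpha$ and $\beta$, and multiplying the words in blocks of size $\lambda$.
Their main result is that the output is exact, for a prime $p\ge5$ and a
$t$-bit significand, if $p\le2^{t-2}$ and $\lambda\alpha\beta+p-1\le2^t$.
We give a shorter, self-contained proof in the same model (rounding to nearest,
fused multiply--add, conventional block products, no underflow or overflow).
The original proof has three separate analyses of computed quotients. We replace
them with one inequality on remainders, which is proved in two lines and applies
to the modular product, the modular reduction, and the splitting alike.
In a separate argument we also show that the first condition can be relaxed to
$p<2^{t-1}$ while keeping the second.
\end{abstract}

\noindent\textbf{Key words.} modular matrix product, multiword arithmetic,
prime fields, floating-point arithmetic, rounding error analysis

\smallskip
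\noindent\textbf{AMS subject classifications.} 65G50, 65F99, 68W30

\section{Introduction}\label{s:intro}

We study the exactness of a floating-point method for evaluating
\begin{equation}\label{eq.goal}
  C=AB\bmod p,
\end{equation}
where $p\ge5$ is prime. Exact linear algebra spends much of its time in such
products, and storing residues as floating-point numbers lets it use the
BLAS~\cite{dgp08}. With one $t$-bit number per residue, however, this only works
for $p$ up to about $2^{t/2}$.

Berthomieu, Graillat, Lesnoff, and Mary~\cite{bglm26} go beyond this limit by
writing
\begin{equation}\label{eq.words}
  A=\sum_{i=0}^{u-1}\alpha^iA_i,\qquad B=\sum_{j=0}^{v-1}\beta^jB_j,\qquad
  \alpha=\ceil{p^{1/u}},\quad\beta=\ceil{p^{1/v}},
\end{equation}
and accumulating each product $A_iB_j$ in blocks of $\lambda$ terms. Their main
result~\cite[Proposition~3.3]{bglm26} states that, with rounding to nearest and
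a fused multiply--add, their two algorithms return \eqref{eq.goal} exactly if
$p\le2^{t-2}$ and
\begin{equation}\label{eq.cond}
  \lambda\alpha\beta+p-1\le2^t.
\end{equation}
The proof examines three routines in turn: reduction, modular product, and
splitting into words. For each, it compares the computed quotient with the
Euclidean one.

In this article, we prove the same result without making any such comparison.
The key observation is that no routine needs to know which quotient was
computed. An exactly evaluated remainder satisfies the required identity
whatever the quotient, so only its size matters. When an integer
$z\in[0,2^{t-2}w]$ is divided by $s$ with at most three roundings, the remainder
lies in
\[
  (-w,\;s+w).
\]
For $s=w=p$ this is $(-p,2p)$, which the modular routines repair with one
correction. For $s=\alpha$ and $w=1$, its integer points are $0,\ldots,\alpha$,
which are just the words that \eqref{eq.cond} allows.

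Section~\ref{s:sw} proves this inequality and applies it to the single word
routines. Section~\ref{s:mw} treats the multiword algorithms and obtains the
main result, Proposition~\ref{prop.main}; it ends with an extension to
$p<2^{t-1}$, on which nothing else depends. Section~\ref{s:comp} relates the
proof to earlier work, and Section~\ref{s:concl} concludes.

\section{Single word algorithms and a bound on remainders}\label{s:sw}

We adopt the model of~\cite{bglm26}: binary floating-point arithmetic with a
significand of $t\ge3$ bits, rounding to nearest (denoted by $\fl$), no
underflow or overflow, and an instruction $\fma(a,b,c)=\fl(ab+c)$. The set of
nonnegative integer floating-point numbers is $\F$, the prime $p$ is at least
$5$, and $\F_p=\{0,\ldots,p-1\}$. With $\epsilon=2^{-t}$, every real $z$
satisfies~\cite[Theorem~2.2]{high02}
\begin{equation}\label{eq.model}
  \fl(z)=z(1+\eta),\qquad|\eta|\le\epsilon.
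\end{equation}
Integers of magnitude at most $2^t$ are floating-point numbers, so an operation
whose true result is such an integer is exact. Floating-point numbers of
magnitude at least $2^t$ are integers, so rounding an integer gives an integer,
and taking a floor is always exact.

\subsection{Remainders and modular products}

All the rounding error analysis of quotients needed for the main result is in
the next lemma. Quotients with fewer than three roundings are included, by
setting some $\eta_i$ to zero.

\begin{lemma}\label{lem.rem}
Let $s,w>0$, $0\le z\le2^{t-2}w$, and $b=(z/s)(1+\eta_1)(1+\eta_2)(1+\eta_3)$
with all $|\eta_i|\le\epsilon$. Then
\[
  -w<z-s\floor{b}<s+w.
\]
\end{lemma}

\begin{proof}
As $\epsilon\le1/8$, we have $(1+\epsilon)^3-1<4\epsilon$, and so
$|z-sb|<4\epsilon\cdot2^{t-2}w=w$. Now add $0\le sb-s\floor{b}<s$.
\end{proof}

We first apply it to Algorithm~\ref{alg.mul}, the modular product of van der
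Hoeven, Lecerf, and Quintin~\cite{hlq16}. For $y=1$ we have $h=x$, $l=0$, and
$e=d$, and what remains is the reduction of~\cite[Algorithm~2.1]{bglm26}.
Reductions therefore need no separate treatment.

\begin{algorithm}[ht]
\caption{Modular product; modular reduction when $y=1$}\label{alg.mul}
\Input{$x,y\in\F$, the prime $p$, and $q=\fl(1/p)$.}
\Output{$e=xy\bmod p$.}
$h=\fl(xy)$\;
$l=\fma(x,y,-h)$\;
$b=\fl(hq)$\tcp*{or $b=\fl(h/p)$, the division form}
$c=\floor{b}$\;
$d=\fma(-c,p,h)$\;
$e=\fl(d+l)$\;
\lIf{$e\ge p$}{$e=e-p$}
\lIf{$e<0$}{$e=e+p$}
\end{algorithm}

\begin{proposition}\label{prop.mul}
If $p\le2^{t-2}$ and $xy\le2^{t-2}p$, both forms of Algorithm~\ref{alg.mul}
return $xy\bmod p$. This covers all products with $x,y\le p$ and, since $p>4$,
all reductions with $x\le2^t$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem.rem} with $z=xy$ and $s=w=p$ gives $-p<xy-cp<2p$, and
\eqref{eq.model} gives $|xy-h|\le p/4$. Thus the integers $xy-h$, $h-cp$, and
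$xy-cp$ have magnitude below $3p<2^t$, and they are computed exactly, in this
order, as $l$, $d$, and $e$. The final correction is exact and moves $e$ from
$(-p,2p)$ into $\F_p$.
\end{proof}

\subsection{Products by blocks}

Algorithm~\ref{alg.block} postpones each reduction until $\lambda$ products have
been accumulated~\cite{dgp08,bglm26}. As in~\cite{bglm26}, the blocks are
multiplied by the conventional formula. The order of summation is arbitrary, and
$\fma$ may be used.

\begin{algorithm}[ht]
\caption{Modular matrix product by blocks}\label{alg.block}
\Input{$X\in\F^{m\times k}$, $Y\in\F^{k\times n}$, $C\in\F_p^{m\times n}$, and a
block size $\lambda\ge1$.}
\Output{$(C+XY)\bmod p$, stored in $C$.}
\For{each block $J$ of at most $\lambda$ indices in a partition of
$\{1,\ldots,k\}$}{
  $C=C+X_{:,J}\,Y_{J,:}$\;
  $C=C\bmod p$\tcp*{Algorithm~\ref{alg.mul} with $y=1$}
}
\end{algorithm}

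\begin{proposition}\label{prop.block}
If $p\le2^{t-2}$, the entries of $X$ and $Y$ are at most $\alpha$ and $\beta$
respectively, and \eqref{eq.cond} holds, then Algorithm~\ref{alg.block} returns
$(C+XY)\bmod p$.
\end{proposition}

\begin{proof}
In each iteration, every product and partial sum is an integer between $0$ and
$\lambda\alpha\beta+p-1\le2^t$. It is therefore exact, and
Proposition~\ref{prop.mul} applies to the reduction.
\end{proof}

\section{Correctness of the multiword algorithms}\label{s:mw}

The algorithms of this section are those of~\cite[Section~3]{bglm26}. The
numbers of words $u,v\ge1$ are arbitrary, and $\alpha,\beta\le p$ are the
integers defined in \eqref{eq.words}.

\subsection{Splitting a matrix into words}

Algorithm~\ref{alg.split} produces the words. It is the second place where
Lemma~\ref{lem.rem} applies.

\begin{algorithm}[ht]
\caption{Splitting into $u$ words}\label{alg.split}
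\Input{A matrix $M$ over $\F_p$, the number of words $u$, and
$\alpha=\ceil{p^{1/u}}$.}
\Output{The words $M_0,\ldots,M_{u-1}$.}
$T=M$\;
\For{$i=0$ \KwTo $u-2$}{
  $R=\floor{\fl(T/\alpha)}$\;
  $M_i=T-\alpha R$\;
  $T=R$\;
}
$M_{u-1}=T$\;
\end{algorithm}

\begin{proposition}\label{prop.split}
If $p\le2^{t-2}$, the words computed by Algorithm~\ref{alg.split} have entries
in $\{0,\ldots,\alpha\}$ and satisfy $M=\sum_{i=0}^{u-1}\alpha^iM_i$.
\end{proposition}

\begin{proof}
We argue entry by entry. Let an iteration start with $T\in\F_p$, as the first
one does. By Lemma~\ref{lem.rem} with $z=T$, $s=\alpha$, and $w=1$, the integer
$T-\alpha R$ lies in $\{0,\ldots,\alpha\}$. In particular $0\le\alpha R\le T$,
so $M_i$ is computed exactly and the next $T$ is again in $\F_p$. The identities
$T=M_i+\alpha R$ telescope to $M=\sum_i\alpha^iM_i$. As all terms are
nonnegative, $\alpha^{u-1}M_{u-1}\le M<\alpha^u$, which bounds the last word.
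\end{proof}

\subsection{Multiplying and recombining the words}

Algorithm~\ref{alg.mw} recombines the products $A_iB_j$ by Horner's rule.
Algorithm~\ref{alg.concat} does the same, but forms all the products involving
$A_i$ in one call.

In~\cite{bglm26}, both algorithms invert $\beta$ modulo $p$. This is possible
for $v\ge2$, because then $\beta\le\ceil{\sqrt p}<p$. For $v=1$ we have
$\beta=p$, which has no inverse, but no scaling by $\beta$ is needed either. To
include this case we write
\[
  \gamma=\beta\quad\text{if }v\ge2,\qquad\gamma=1\quad\text{if }v=1,
\]
so that $\gamma$ is always a nonzero element of $\F_p$ and $\gamma^j=\beta^j$
for $0\le j<v$.

\begin{algorithm}[ht]
\caption{Multiword product}\label{alg.mw}
\Input{$A\in\F_p^{m\times k}$, $B\in\F_p^{k\times n}$, and $u,v,\lambda\ge1$.}
\Output{$C=AB\bmod p$.}
Split $A$ into $u$ words and $B$ into $v$ words
  \tcp*{Algorithm~\ref{alg.split}}
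$\alpha'=\alpha\gamma^{-v}\bmod p$ and $C=0$\;
\For{$i=u-1$ \KwTo $0$}{
  $C=\alpha'C\bmod p$\tcp*{Algorithm~\ref{alg.mul}}
  \For{$j=v-1$ \KwTo $0$}{
    $C=\gamma C\bmod p$\tcp*{Algorithm~\ref{alg.mul}}
    $C=(C+A_iB_j)\bmod p$\tcp*{Algorithm~\ref{alg.block}}
  }
}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Multiword product, concatenated form}\label{alg.concat}
\Input{$A\in\F_p^{m\times k}$, $B\in\F_p^{k\times n}$, and $u,v,\lambda\ge1$.}
\Output{$C=AB\bmod p$.}
Split $A$ into $u$ words and $B$ into $v$ words
  \tcp*{Algorithm~\ref{alg.split}}
$\alpha'=\alpha\gamma^{-v}\bmod p$ and $C=0$\;
\For{$i=u-1$ \KwTo $0$}{
  $[T_0\cdots T_{v-1}]=A_i[B_0\cdots B_{v-1}]\bmod p$
    \tcp*{Algorithm~\ref{alg.block}, from zero}
  $C=\alpha'C\bmod p$\tcp*{Algorithm~\ref{alg.mul}}
  \For{$j=v-1$ \KwTo $0$}{
    $C=\gamma C\bmod p$\tcp*{Algorithm~\ref{alg.mul}}
    $C=(C+T_j)\bmod p$\tcp*{Algorithm~\ref{alg.mul} with $y=1$}
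  }
}
\end{algorithm}

We can now prove the main result.

\begin{proposition}[{\cite[Proposition~3.3]{bglm26}}]\label{prop.main}
If $p\le2^{t-2}$ and $\lambda\alpha\beta+p-1\le2^t$, then
Algorithms~\ref{alg.mw} and~\ref{alg.concat} both return $AB\bmod p$, with
either form of Algorithm~\ref{alg.mul}.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop.split}, the words satisfy \eqref{eq.words} and their
entries are at most $\alpha$ and $\beta$. Hence Proposition~\ref{prop.block}
applies to every call of Algorithm~\ref{alg.block}. Proposition~\ref{prop.mul}
applies to all other modular operations: the sums $C+T_j$ are below $2p\le2^t$,
while the scalings of $C$ and the evaluation of
$\alpha'=\alpha\gamma^{v(p-2)}\bmod p$ only multiply an element of $\F_p$ by an
integer in $[0,p]$.

Every step is thus exact modulo $p$ and leaves the entries of $C$ in $\F_p$. In
both algorithms, iteration $i$ of the outer loop replaces $C$ with the residue
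of
\[
  \gamma^v\alpha'C+\sum_{j=0}^{v-1}\gamma^jA_iB_j\equiv\alpha C+A_iB\pmod p.
\]
Starting from $C=0$, we end with $C\equiv\sum_i\alpha^iA_iB=AB$.
\end{proof}

Two consequences of the proof are worth noting.
\begin{itemize}
\item The precomputed inverse $q$ can be used for all $p\le2^{t-2}$.
  In~\cite{bglm26}, the division form is called upon when
  $2^{t-1}/3<p\le2^{t-2}$.
\item For $p\le2^{t-2}$, the splitting can use a precomputed inverse as well.
  Taking $R=\floor{\fl(T\cdot\fl(1/\alpha))}$ adds one rounding, which
  Lemma~\ref{lem.rem} allows, and the proof is unchanged.
\end{itemize}

\subsection{Discussion on the size of the prime}\label{ss:bit}

The proof of the main result is complete. We now show that its first hypothesis
can be weakened by one bit, by using absolute error bounds in place of
\eqref{eq.model}.

\begin{proposition}\label{prop.bit}
Proposition~\ref{prop.main} remains true if $p\le2^{t-2}$ is replaced with
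$p<2^{t-1}$.
\end{proposition}

\begin{proof}
Let $N=2^{t-1}$ and suppose that $\mu=p/N$ lies in $(1/2,1)$. We still have
$2p\le2^t$, so only Propositions~\ref{prop.mul} and~\ref{prop.split} need
attention. In the latter there is a single rounding, so
$|T-\alpha\fl(T/\alpha)|\le\epsilon T<1$. This again gives
$-1<T-\alpha R<\alpha+1$, and the rest of that proof stands.

Every call of Algorithm~\ref{alg.mul} has $xy\le p(p-1)$; for reductions this
follows from $2^t<4p$. If $P$ is a power of two, rounding a number in $[0,P]$
changes it by at most $P/(4N)$. Hence
\[
  |h-xy|\le\frac N4<p,\qquad\Bigl|q-\frac1p\Bigr|\le\frac1{2N^2}.
\]
It follows that $h<p^2$ and $|hq-h/p|\le\mu^2/2$. Both $h/p$ and $hq$ are
therefore below $p+1/2<N$, and the rounding that produces $b$ costs at most
$1/4$. In either form of the algorithm, $b$ is thus within
\[
  \frac{\mu^2}2+\frac14+\frac1{4\mu}
\]
of both $h/p$ and $xy/p$. This convex function of $\mu$ equals $7/8$ at $1/2$
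and $1$ at $1$, so it is less than $1$ in between. Consequently $h-cp$ and
$xy-cp$ lie in $(-p,2p)$. Then $l$, $d$, and $e$ are exact, and the final
correction returns $xy\bmod p$.
\end{proof}

In double precision ($t=53$), take $u=v=2$ and $\lambda=1$. Every prime
$5\le p<2^{52}$ has $\alpha=\beta\le2^{26}$ and so satisfies \eqref{eq.cond}.
With these parameters, Proposition~\ref{prop.main} covers all primes $p\ge5$ of
up to $51$ bits, and Proposition~\ref{prop.bit} those of up to $52$ bits.

\section{Comparison with earlier work}\label{s:comp}

\subsection{Comparison with the original proof}

The only earlier proof of Proposition~\ref{prop.main} that we know of is the one
in~\cite{bglm26}. Table~\ref{tab.comp} shows what has been removed from it. The
arguments for the block product and for Horner's rule are essentially the same
in both proofs.

\begin{table}[ht]
\centering
\caption{How the two proofs handle each routine.}\label{tab.comp}
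\small
\begin{tabular}{@{}lp{7.3cm}l@{}}
\toprule
Routine & In \cite{bglm26} & Here\\
\midrule
Modular product & Proposition 2.2: error-free transformation, expansion of three
errors, comparison with the Euclidean quotient & Lemma~\ref{lem.rem} with $w=p$\\
Reduction & Proposition 2.1: a second such comparison, then three cases
& The case $y=1$\\
Quotient by $\alpha$ & Lemma 3.1: exactness of the floor, by cases on the sign
of the error and on divisibility & Not needed\\
Splitting & Proposition 3.2: recurrences for the successive quotients
& Lemma~\ref{lem.rem} with $w=1$\\
\bottomrule
\end{tabular}
\end{table}

Some auxiliary statements of~\cite{bglm26} allow larger primes than its main
result does; for instance, the splitting is analyzed there for $p<2^t$. Our
Propositions~\ref{prop.mul}, \ref{prop.block}, and~\ref{prop.split} are stated
only for the range that the main result uses.

\subsection{Link with other analyses of approximate quotients}

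Estimating a quotient with a precomputed inverse and then correcting the
remainder is classical~\cite{barr87}. The closest predecessor of
Proposition~\ref{prop.mul} is the analysis of van der Hoeven, Lecerf, and
Quintin~\cite{hlq16}, which covers moduli of up to $50$ bits in double
precision. The plan of bounding $h-cp$ and deducing that $e=xy-cp$ exactly is
theirs. Lef\`evre~\cite{lefe05} studied when the floor of a floating-point
quotient is the Euclidean quotient. Dumas, Fousse, and
Salvy~\cite[Section~4]{dfs11} did so for a precomputed inverse, and showed in
particular that the computed quotient does not exceed the true one for small
enough dividends. The lower bound in the case $w=1$ of Lemma~\ref{lem.rem} is a
statement of that kind. The estimate in the lemma is thus of a standard type.
What we add is the observation that this one estimate, used at two scales, is
enough for the whole multiword algorithm.

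Regarding Section~\ref{ss:bit}, we recall that absolute error bounds depending
on the modulus are used in a similar way in the \texttt{fft\_small} module of
FLINT~\cite{flint}, and that an earlier preprint of~\cite{bglm26} announced a
$52$-bit limit. We therefore claim no priority for that limit.

\section{Conclusion}\label{s:concl}

We have derived the main result of~\cite{bglm26}, under its original hypotheses,
from one inequality on remainders. Lemma~\ref{lem.rem} with $w=p$ handles the
modular products and reductions, and with $w=1$ it handles the splitting.
Everything else is exact arithmetic on integers of magnitude at most $2^t$.
Separately, Proposition~\ref{prop.bit} extends the result to all primes
$5\le p<2^{t-1}$ that satisfy \eqref{eq.cond}.

The analysis is restricted to rounding to nearest and to nonnegative residues.
It would be natural to try the same approach with signed words, which are
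smaller in magnitude and could permit larger blocks.

\end{document}
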